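# A Short Proof of the Bellman Equation for Deterministic Systems with Uncertain Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the Bellman equation of De Cooman and Troffaes for maximality and $\mathcal M$-maximality. The assumptions are theirs: a deterministic discrete-time system with a finite horizon, bounded additive gains whose uncertainty is described by an imprecise probability model, and a set of attainable gains that is compact in the supremum norm. The essential step is to find a maximal gain that dominates a given non-maximal one. We obtain it by maximising two explicit continuous functions in succession, without Zorn's lemma or auxiliary orders. We also show that for every non-linear coherent lower prevision, the corresponding equation for maximinity fails in some two-step system.

*Key words:* dynamic programming, Bellman equation, lower previsions, maximality, E-admissibility, domination property

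## 1 Introduction to the Problem

Dynamic programming [1] solves a control problem by working backwards in time and discarding, at each stage, the continuations that are not optimal. When gains are uncertain and no single probability measure describes them, two paths may be incomparable, and it is natural to call a path optimal when no other path is preferred to it.

Discarding paths then raises two questions. Can we lose an optimal path? And can a bad path come to look optimal, because all the paths that beat it have been discarded? De Cooman and Troffaes [2] showed that neither happens for maximality or for $\mathcal M$-maximality, provided that the set of attainable gains is compact. Their main result is the resulting Bellman equation [2, Theorem 14, Corollary 17 and Section 3.3].

The first question is settled by cancelling the gain of a common initial segment. The work lies in the second, which requires the *domination property*: in a compact set, every non-maximal gain is dominated by a maximal one. The proof in [2, Lemma 3 and Theorem 4] introduces an auxiliary preorder and establishes a six-part lemma, using the finite intersection property and Zorn's lemma. It then reduces to point-wise undominated gains, finds a maximal element in a suitable up-set, and checks that this element is maximal in the whole set. Troffaes [3, Lemma 2] later abstracted the Zorn argument to obtain existence results under weaker compactness assumptions. Huntley and Troffaes [4] treat backward induction for decision trees, but with finite sets of gains, where the domination property is automatic.

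Our proof of the domination property has two steps. Given a gain $X$, we pick a gain $Z$ whose lower expected *improvement over $X$* is largest. Among the gains that are point-wise at least $Z$, we then maximise an explicit strictly increasing function. From topology we need only that a non-empty compact metric space contains a dense sequence, and that a continuous real function on it attains its maximum.

The ingredients have precedents. That maximinity implies maximality is known [2, Proposition 8], and we use the inequality behind it after moving the origin to $X$. Petrik, Chow and Ghavamzadeh [5] maximise the worst-case improvement over a baseline to obtain safe policies. Removing point-wise dominated solutions by a further optimisation is familiar from multi-objective [6] and robust [7] optimisation. Building a strictly increasing function as a weighted series is a standard device in utility theory; see Peleg [8]. Our contribution is to combine these ideas into a direct proof for an arbitrary possibility space.

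Section 2 proves the domination property, Section 3 derives the Bellman equation, and Section 4 illustrates the construction. None of the results just cited is used in the proofs. We first recall the setting of [2].

### 1.1 The System

Fix a final time $N$. States in a set $\mathcal X$ evolve under controls in a set $\mathcal U$ according to
$$x_{i+1}=f(x_i,u_i,i),\qquad i=0,\dots,N-1.$$
We are given sets $\mathcal X_i\subseteq\mathcal X$ of admissible states and $\mathcal U_i\subseteq\mathcal U$ of admissible controls at time $i$. No structure is imposed on these sets or on $f$.

### 1.2 Paths

Let $0\le k\le\ell\le N$. A *segment* from time $k$ to time $\ell$ consists of an initial state $x_k=x$ and controls $u_k,\dots,u_{\ell-1}$ (none if $k=\ell$). It is *admissible* if all its controls and all the states it visits are. We write $\mathcal U(x,k)_\ell$ for the set of these admissible segments, and $x_\alpha$ for the last state of a segment $\alpha$.

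A *path* is a segment that runs until time $N$, and $\mathcal U(x,k)$ is the set of admissible paths from $x$ at time $k$. Its elements are exactly the concatenations $\alpha\oplus\beta$ with $\alpha\in\mathcal U(x,k)_\ell$ and $\beta\in\mathcal U(x_\alpha,\ell)$.

### 1.3 The Gain Function

Let $\Omega$ be a non-empty set of states of the world. A *gamble* is a bounded real function on $\Omega$. The space $\mathcal L(\Omega)$ of gambles carries the point-wise order $\ge$ and the supremum norm $\|\cdot\|$, to which all topological terms refer.

Given gambles $g(x,u,i)$ and $h(x)$, the *gain* of a path $\pi\in\mathcal U(x,k)$ is
$$J(\pi)=\sum_{i=k}^{N-1}g(x_i,u_i,i)+h(x_N).$$
We put $\mathcal J(x,k)=\{J(\pi):\pi\in\mathcal U(x,k)\}$. A common initial segment cancels from a difference of gains:
$$J(\alpha\oplus\gamma)-J(\alpha\oplus\beta)=J(\gamma)-J(\beta).\tag{1}$$

A *coherent lower prevision* [9] is a map $\underline P\colon\mathcal L(\Omega)\to\mathbb R$ such that
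$$\underline P(X)\ge\inf X,\qquad \underline P(X+Y)\ge\underline P(X)+\underline P(Y),\qquad \underline P(\lambda X)=\lambda\underline P(X)$$
for all gambles $X,Y$ and all $\lambda\ge0$. It is *linear* if also $\underline P(-X)=-\underline P(X)$ for all $X$. We shall use only that $\underline P(0)=0$ and that
$$\underline P(X)-\underline P(Y)\ \ge\ \underline P(X-Y)\ \ge\ \inf(X-Y),\tag{2}$$
which restates the first two axioms. By (2), $\underline P$ is monotone and $|\underline P(X)-\underline P(Y)|\le\|X-Y\|$, so it is continuous.

## 2 Optimality Criteria

### 2.1 $\underline P$-Maximality

We write $X\gneq Y$ when $X\ge Y$ and $X\ne Y$.

**Definition 1** *A gamble $X$ dominates a gamble $Y$, written $X>_{\underline P}Y$, if $\underline P(X-Y)>0$ or $X\gneq Y$. Paths are compared through their gains. An element of a set $\mathcal V$ of gambles or paths is $\underline P$-maximal in $\mathcal V$ if no element of $\mathcal V$ dominates it. The set of such elements is $\operatorname{opt}_{\underline P}(\mathcal V)$.*

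The next theorem is the domination property.

**Theorem 2** *Let $\underline P$ be a coherent lower prevision, let $\mathcal K\subseteq\mathcal L(\Omega)$ be compact, and let $X\in\mathcal K$. Then there is a $Y\in\operatorname{opt}_{\underline P}(\mathcal K)$ with $Y=X$ or $Y>_{\underline P}X$.*

**PROOF.** Take a dense sequence $X_1,X_2,\dots$ in $\mathcal K$, repetitions allowed, and put
$$S(V)=\sum_{n\ge1}2^{-n}\sup(V-X_n),\qquad V\in\mathcal K.$$
The series converges because $\mathcal K$ is bounded, and $|S(V)-S(W)|\le\|V-W\|$. If $V\gneq W$ in $\mathcal K$, then $S(V)>S(W)$. Indeed, no term is smaller for $V$ than for $W$, and if $X_n$ is at distance less than $\delta=\frac12\sup(V-W)>0$ from $W$, then $\sup(V-X_n)>\delta>\sup(W-X_n)$.

Now maximise twice, each time a continuous function on a non-empty compact set:

(i) choose $Z\in\mathcal K$ to maximise $\underline P(Z-X)$, taking $Z=X$ if $X$ is a maximiser;

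(ii) choose $Y$ to maximise $S$ on $\{V\in\mathcal K:V\ge Z\}$.

Let $V\in\mathcal K$. By (ii), we cannot have $V\gneq Y$. By (2), $Y\ge Z$ and (i),
$$\underline P(V-Y)\ \le\ \underline P(V-X)-\underline P(Y-X)\ \le\ \underline P(V-X)-\underline P(Z-X)\ \le\ 0 .$$
So $Y$ is $\underline P$-maximal in $\mathcal K$. If $Z=X$ then $Y\ge X$, and otherwise $\underline P(Y-X)\ge\underline P(Z-X)>\underline P(0)=0$. In both cases, $Y=X$ or $Y>_{\underline P}X$. ∎

### 2.2 $\mathcal M$-Maximality

The following definition lets us treat two criteria at once.

**Definition 3** *For a non-empty set $\mathcal M$ of coherent lower previsions, let*
$$\operatorname{opt}_{\mathcal M}(\mathcal V)=\bigcup_{\underline P\in\mathcal M}\operatorname{opt}_{\underline P}(\mathcal V).$$

For $\mathcal M=\{\underline P\}$ this is $\underline P$-maximality. For a set $\mathcal M$ of linear previsions it is the $\mathcal M$-maximality of [2], a form of Levi's E-admissibility [10]. We need neither convexity nor compactness of $\mathcal M$.

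## 3 Dynamic Programming

### 3.1 A General Notion of Optimality

Let $\operatorname{opt}$ be any operator that selects a subset from each set of paths with a common initial state and time. Fix $0\le k\le\ell\le N$ and $x\in\mathcal X_k$. Dynamic programming retains the candidates
$$\mathcal B=\bigl\{\alpha\oplus\beta:\ \alpha\in\mathcal U(x,k)_\ell,\ \beta\in\operatorname{opt}(\mathcal U(x_\alpha,\ell))\bigr\}\subseteq\mathcal U(x,k),$$
and the *Bellman equation* is the assertion
$$\operatorname{opt}(\mathcal U(x,k))=\operatorname{opt}(\mathcal B).\tag{3}$$

The two questions of Section 1 correspond to the two conditions identified in [2]:

(A) *Principle of optimality:* $\operatorname{opt}(\mathcal U(x,k))\subseteq\mathcal B$.

(B) *Insensitivity:* $\operatorname{opt}(\mathcal T)=\operatorname{opt}(\mathcal U(x,k))$ whenever $\operatorname{opt}(\mathcal U(x,k))\subseteq\mathcal T\subseteq\mathcal U(x,k)$.

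Together they give (3), on taking $\mathcal T=\mathcal B$. This is the abstract Bellman equation [2, Theorem 14].

### 3.2 $\underline P$-Maximality and $\mathcal M$-Maximality

With Theorem 2 in hand, we verify the two conditions along the lines of [2].

**Theorem 4 (Bellman Equation)** *Let $\mathcal M$ be a non-empty set of coherent lower previsions, let $0\le k\le\ell\le N$, and let $x\in\mathcal X_k$. If $\mathcal J(x,k)$ is compact, then*
$$\operatorname{opt}_{\mathcal M}(\mathcal U(x,k))=\operatorname{opt}_{\mathcal M}\Biggl(\,\bigcup_{\alpha\in\mathcal U(x,k)_\ell}\alpha\oplus\operatorname{opt}_{\mathcal M}(\mathcal U(x_\alpha,\ell))\Biggr).$$

**PROOF.** Let $\underline P\in\mathcal M$. If $\gamma>_{\underline P}\beta$ in $\mathcal U(x_\alpha,\ell)$, then $\alpha\oplus\gamma>_{\underline P}\alpha\oplus\beta$ by (1), since dominance depends only on the difference of the gains. So the tail of a $\underline P$-maximal path is $\underline P$-maximal, and (A) follows.

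Next, let $\operatorname{opt}_{\mathcal M}(\mathcal U(x,k))\subseteq\mathcal T\subseteq\mathcal U(x,k)$ and $\underline P\in\mathcal M$. The paths in $\operatorname{opt}_{\underline P}(\mathcal U(x,k))$ lie in $\mathcal T$ and remain undominated there. Every other path in $\mathcal T$ is dominated by one of them, by Theorem 2 with $\mathcal K=\mathcal J(x,k)$. Hence $\operatorname{opt}_{\underline P}(\mathcal T)=\operatorname{opt}_{\underline P}(\mathcal U(x,k))$. Taking the union over $\underline P\in\mathcal M$ gives (B). ∎

This completes the proof of the main result. As in [2], the sets $\mathcal J(x_\alpha,\ell)$ of later gains need not be compact. If compactness does hold at every state and time, the equation with $\ell=k+1$ determines all optimal paths by backward recursion.

When $\mathcal J(x,k)$ is non-empty and compact, Theorem 2 also shows that an optimal path from $x$ at time $k$ exists. Setting $\phi(x_i,i)=u_i$ along its trajectory realises it by state feedback, and by (A) this feedback is optimal from each state it visits.¹

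### 3.3 $\underline P$-Maximinity

Write $X\sqsupset_{\underline P}Y$ if $\underline P(X)>\underline P(Y)$ or $X\gneq Y$. A path is *$\underline P$-maximin* in a set of paths if its gain is undominated there for this relation. The relation need not depend on $X-Y$ alone, and [2, Example 18] shows that (A) can fail for $\underline P=\inf$. The same two-step layout gives a counterexample for every non-linear model.

**Proposition 5** *For every coherent lower prevision $\underline P$ that is not linear, there is a system with $N=2$ and two admissible paths from time $0$ for which $\underline P$-maximinity violates (3).*

**PROOF.** By superadditivity and non-linearity, there are a gamble $W$ and a real $c$ with $\underline P(W)<c<-\underline P(-W)$. Put $X=W-c$. By (2),
$$\underline P(X)\le\underline P(W)-c<0,\qquad \underline P(-X)\le\underline P(-W)+c<0.$$
In particular, neither $X\ge0$ nor $-X\ge0$. So $0$ is the only maximin element of $\{0,X\}$, and also of $\{0,-X\}$.

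Take a single state and $h=0$. At time $0$ allow one control $\alpha$, with gain $-X$. At time $1$ allow two controls $\beta$ and $\gamma$, with gains $0$ and $X$. Only $\beta$ is maximin at time $1$, so for $k=0$ and $\ell=1$ the right-hand side of (3) is $\{\alpha\oplus\beta\}$. But the total gains are $-X$ and $0$, so the left-hand side is $\{\alpha\oplus\gamma\}$. ∎

## 4 A Numerical Example

To see what each step in the proof of Theorem 2 does, let $\Omega$ have three elements, and let
$$\underline P(\langle a,b,c\rangle)=\tfrac13\min\{2a+b,\ a+2b\}.$$
Let $\mathcal K$ consist of the following four gambles.

| $V$ | $\underline P(V)$ | $\underline P(V-X)$ |
|---|---|---|
| $X=\langle3,12,0\rangle$ | $6$ | $0$ |
| $Z=\langle0,21,0\rangle$ | $7$ | $1$ |
| $Y=\langle0,21,1\rangle$ | $7$ | $1$ |
| $W=\langle8,8,0\rangle$ | $8$ | $-1$ |

The gamble $X$ is not maximal, although it has no point-wise improvement in $\mathcal K$. Maximising $\underline P$ itself gives $W$, which is maximal but does not dominate $X$. This is why step (i) measures gains from $X$. That step may return $Z$, which dominates $X$ but is not maximal. Step (ii) then returns $Y$, which has both properties.

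## 5 Conclusion

For a compact set of gains, the Bellman equation for maximality and $\mathcal M$-maximality follows from the cancellation (1), the inequality (2) and two applications of the extreme value theorem. The argument does not use chains, sets of dominating linear previsions, or even the transitivity of $>_{\underline P}$. The function $S$ does rely on the supremum norm, which is the topology used in [2]. We make no claim about the weaker topologies considered in [3].

---

¹ It matters that the controls come from one path. First controls of optimal paths chosen independently at different states, as suggested after [2, Corollary 17], need not combine into an optimal path. Take $\underline P=\inf$ on a two-element $\Omega$, and let the first move lead to $b$ or $c$ with zero gain. Let $b$ offer the gains $\langle2,0\rangle$ and $\langle0,2\rangle$, and let $c$ offer only $\langle1,3\rangle$. Moving to $b$ begins a maximal path, and $\langle0,2\rangle$ is maximal at $b$, but their combination is dominated by the path through $c$. This does not affect the Bellman equation.
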